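# Efficiency versus Relaxation Time in Glauber-based Coordination Maximization over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jang, Shin and Yi maximize a concave coordination gain over an $n$-node network by running Glauber dynamics and tuning its Ising parameter. In simulations, their algorithms slow down exponentially as the permitted loss $\varepsilon$ decreases. We ask how much any other parameter could help, measuring speed by the relaxation time.

On sparse networks with bounded marginal utilities and bounded marginal cost per incident edge, their parameter has relaxation time $\exp(O(n^2/\varepsilon))$. For large $n$ and $2^{-cn}\le\varepsilon\le cn$, we construct such an instance, of treewidth at most five, on which *every* parameter with loss at most $\varepsilon$ has relaxation time $\exp(\Omega(n^2/\varepsilon))$. A bounded-degree variant forces $\exp(\Omega(1/\varepsilon))$ with only $O(\log(1/\varepsilon))$ nodes. These instances contain utilities that are not increasing.

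When all utilities are increasing, every fixed instance admits relaxation time polynomial in $1/\varepsilon$. If the optimum is also a strict consensus, we determine the exact exponent. It is the cutwidth of the hypergraph of blocks of the network, which equals one on every 2-connected graph.

## 1 Introduction

Two neighboring sensors can exchange data only while both are awake, and two colleagues profit from a common tool only while both use it. A schedule for such a network has to control how often pairs of nodes are active together. Jang, Shin and Yi [1] model this task as

$$\max_{\lambda\in\Lambda}\ F(\lambda):=\sum_{(i,j)\in E}U_{ij}(\lambda_{ij})-\sum_{i\in V}C_i(\lambda_i),\tag{1}$$

where $\lambda_i$ and $\lambda_{ij}$ are long-run activation rates of nodes and edges. Their schedules come from a Glauber dynamics, called CDM($\theta$). Their three distributed algorithms all steer $\theta$ to the solution of an entropy-regularized problem, which loses at most $n\log 2/\beta$ at regularization level $1/\beta$.

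A schedule delivers its long-run rates only after the dynamics has had time to move among its likely configurations. The simulations in [1] show a slowdown exponential in $\beta$, and the analysis of speed is left open there. The slowdown might be caused by the entropy regularizer, in which case a better update rule would remove it. It might also be intrinsic to CDM. To decide this, we minimize the relaxation time of CDM($\theta$) over all $\theta$ that lose at most $\varepsilon$. We obtain the following.

***C1.*** The trade-off of [1] is optimal in the worst case. Over sparse instances with suitably bounded derivatives, the best relaxation time is $\exp(\Theta(n^2/\varepsilon))$ for large $n$ and $2^{-cn}\le\varepsilon\le cn$. The lower bound is unconditional and applies to the limit of every convergent update rule. It uses one node of high degree and some utilities that are not increasing.

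***C2.*** With utilities of the same kind, a network of degree at most 11 on $O(\log(1/\varepsilon))$ nodes can force relaxation time $\exp(\Omega(1/\varepsilon))$. This is doubly exponential in the size of the network.

***C3.*** For a fixed instance with increasing utilities, relaxation time polynomial in $1/\varepsilon$ is always attainable. At a strict consensus optimum the best order is exactly $\varepsilon^{-\kappa(G)}$, where $\kappa(G)$ is determined by the blocks of the graph. Under two further nondegeneracy conditions, the parameter of [1] needs $\exp(\Omega(\varepsilon^{-1/2}))$ on these instances.

***Organization.*** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the hard instances, Section 5 treats increasing utilities, and Section 6 applies the results to two test cases of [1]. Section 7 concludes. The proofs are in the Appendix.

## 2 Related Work

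Scheduling by a tuned reversible chain is best known from CSMA [2]. Liu et al. [3] describe an exponential trade-off between efficiency and short-term fairness for a particular CSMA algorithm. Shah, Tse and Tsitsiklis [4] rule out efficient low-delay scheduling under complexity assumptions. Our lower bound covers all parameters of CDM, and it holds on graphs of bounded treewidth, where (1) is easy to solve centrally.

The closest work technically concerns maximum-entropy distributions. Singh and Vishnoi [5] bound their parameters in the interior of the marginal polytope, and our Lemma A.1 applies their argument inside a facet. Straszak and Vishnoi [6] show that facets with large coefficients can force superpolynomially large parameters. Franks and Reichenbach [7] prove exponential bounds of this kind for array scaling. Large parameters alone do not make a chain slow, as independent nodes in strong fields show. We force a dynamical barrier, in a sparse pairwise model, with the optimal dependence on both $n$ and $\varepsilon$. Our basic cell is a known hypermetric facet [8]. Adding inequalities so as to cancel an edge is the idea behind triangular elimination [9].

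For a given Ising model, Berger et al. [10] bound the relaxation time through cutwidth, and Montanari and Saberi [11] describe low-temperature hitting times through a tilted cutwidth. Roch [12] optimizes transition rates while keeping the stationary law fixed. Hutchcroft, Rospuskova and Tamuz [13] relate the efficiency of local coordination to network geometry. In Section 5 the stationary law itself is optimized, and the relevant width then counts blocks instead of edges. That proof uses $st$-numberings [14], the path-removal argument for the cutwidth of trees [15], and the uncrossing argument of Bienstock and Seymour [16].

## 3 Model and Objective

### 3.1 System Model

***Network and gain.*** Let $G=(V,E)$ be connected, with $n\ge2$ nodes. For $\sigma\in\{0,1\}^V$ put $\phi(\sigma)=([\sigma_i]_{i\in V},[\sigma_i\sigma_j]_{(i,j)\in E})$, and let $\Lambda$ be the convex hull of these vectors. As in [1], each $U_{ij}$ is strictly concave, each $C_i$ is strictly convex, and all are twice continuously differentiable on $[0,1]$. The formulation in [1] does not require monotonicity, although its examples are increasing. The unique solution of (1) is denoted $\lambda^\star$.

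***Mechanism.*** Let $p_\theta(\sigma)\propto\exp\langle\theta,\phi(\sigma)\rangle$ and $s(\theta)=\mathbb E_{p_\theta}\phi$. In CDM($\theta$), each node resamples its state at unit rate from its conditional law under $p_\theta$. The stationary flow between two configurations that differ at one node is

$$\Gamma(\sigma,\sigma')=\frac{p_\theta(\sigma)p_\theta(\sigma')}{p_\theta(\sigma)+p_\theta(\sigma')}.$$

It is at most the smaller of the two probabilities, and at least half of it.

***The parameter of [1].*** The maximizer of $F(\mathbb E_\mu\phi)+H(\mu)/\beta$, where $H$ is entropy, has the form $p_{\theta^\circ_\beta}$. This parameter is the common limit of the algorithms in [1, Theorem 1], and it satisfies

$$\theta^\circ_\beta=\beta\,\nabla F(s(\theta^\circ_\beta)),\qquad F(\lambda^\star)-F(s(\theta^\circ_\beta))\le \frac{n\log2}{\beta}.\tag{2}$$

### 3.2 Problem Description: The Fastest Efficient Parameter

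Put $\operatorname{gap}(\theta)=F(\lambda^\star)-F(s(\theta))$. The relaxation time, or inverse spectral gap, is

$$\tau(\theta)=\max_{f\text{ nonconstant}}\frac{\operatorname{Var}_{p_\theta}f}{\mathcal E(f)},\qquad \mathcal E(f)=\sum_{\{\sigma,\sigma'\}}\Gamma(\sigma,\sigma')\big(f(\sigma)-f(\sigma')\big)^2 .$$

Our object of study is

$$\tau^\star(\varepsilon)=\inf\{\tau(\theta):\operatorname{gap}(\theta)\le\varepsilon\}.$$

The entries of $\theta$ may have any sign and size, and may be chosen with full knowledge of the instance.

Let $\Phi(\mathcal A)$ be the total flow out of a set $\mathcal A$ of configurations. Taking $f$ to be the indicator of $\mathcal A$ gives

$$\tau(\theta)\ge \frac{p_\theta(\mathcal A)\,(1-p_\theta(\mathcal A))}{\Phi(\mathcal A)}.\tag{3}$$

A worst-case statement needs a scale for $F$. We call an instance *standard* if $|E|\le4n$, $|U'_{ij}|\le4$ and $|C_i'|\le4\deg(i)$ on $[0,1]$.

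## 4 Worst-case Trade-off: Construction and Analysis

### 4.1 The Hard Instances

***Cells.*** Write $x_i=2\sigma_i-1$. A *cell* $(a,b,d)$ consists of three *terminals* $a,b,d$ and three *private* nodes $y_1,y_2,y_3$, which belong to no other cell. Define

$$\ell=2x_a+x_b-x_d+x_{y_1}+x_{y_2}+x_{y_3},\qquad Q=\frac{\ell^2-1}{8}.$$

Since $\ell$ is odd, $Q$ takes values in $\{0,1,3,6\}$. The cell is *tight* when $Q=0$. The polynomial $Q$ is a constant plus pair terms, whose coefficients have absolute value at most $1/2$. Among the terminals,

$$x_ax_b,\quad x_ax_d,\quad x_bx_d\quad\text{have coefficients}\quad \tfrac12,\quad -\tfrac12,\quad -\tfrac14 .\tag{4}$$

***Units.*** Fix integers $1\le M\le k$. A *unit* has terminals $z_0,\dots,z_{k+1}$, $v_1,\dots,v_M$ and $u_1,\dots,u_M$. We call $h=z_{k+1}$ the *hub* and write $u_0=z_k$. The unit has the following weighted cells.

| Type | Cell $W$ | Range | Weight $w_W$ |
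|---|---|---|---|
| seed | $A_m=(z_1,z_0,v_m)$ | $1\le m\le M$ | $1/M$ |
| doubling | $D_j=(z_{j+1},z_j,z_{j-1})$ | $1\le j\le k$ | $2^j$ |
| locking | $L_m=(h,u_m,u_{m-1})$ | $1\le m\le M$ | $2^k$ |

The pairs that lie in more than one cell are $\{z_j,z_{j+1}\}$ for $0\le j\le k$ and $\{h,u_m\}$ for $1\le m<M$. We call them *joints*. The edges of the unit are all pairs within a cell **except the joints**.

By (4), the coefficient of every joint cancels in $\sum_Ww_WQ_W$. Hence there is an affine function $R$ of the unit's node and edge rates such that

$$R(\phi(\sigma))=\sum_Ww_WQ_W(\sigma).$$

***The instance $\mathcal I(k,M,r)$.*** Take $r$ units and identify their hubs. Define a law $\mu^\star$ by making all terminals independent and uniform, and then choosing the private nodes of each cell uniformly among the values that make it tight. Such values exist because $2x_a+x_b-x_d\in\{0,\pm2,\pm4\}$. Under $\mu^\star$ every cell has the same law $\pi$, whose support is the whole set $Z$ of tight patterns.

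Put $\lambda^\star=\mathbb E_{\mu^\star}\phi$. Each unit is assigned the loss

$$g(\lambda)=2^{-k}R(\lambda)+\sum_{e}(\lambda_e-\lambda^\star_e)^2,\tag{5}$$

where $e$ ranges over its nodes and edges. Let $F$ be minus the sum of the $r$ losses. It has the form (1), with quadratic functions satisfying $U_{ij}''=-2$ and $C_i''\ge2$. Each loss is nonnegative on $\Lambda$ and vanishes at $\lambda^\star$, so $\lambda^\star$ is the optimum.

***Size and scale.*** With $N=k+2M$, the graph has $r(4N+1)+1$ nodes and at most $14rN$ edges. The cells are the bags of a tree decomposition, so the treewidth is at most five.

In the original variables, $Q=(t-2)(t-3)/2$ with $t=2\sigma_a+\sigma_b-\sigma_d+\sum_i\sigma_{y_i}$. Its pair coefficients are at most 2, and its linear coefficients at most 3, in absolute value. Also $2^{-k}w_W\le1$, each edge lies in one cell, and a node has at least three edges in each of its cells. It follows that the instance is standard.

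### 4.2 Rationale behind the Construction

An efficient parameter must give every cell nearly the law $\pi$. Up to bounded terms, this leaves one degree of freedom per cell, namely the strength with which it penalizes $Q$. A joint carries no parameter of its own, so the strengths of the cells that meet there must cancel just as the weights do.

Each seed needs only a constant strength. The $M$ seeds add up, the doubling cells multiply the sum by about $2^k$, and each locking cell inherits the result. Finally, the hub cannot flip without violating half of the locking cells, either just before or just after the flip. A permitted loss of order $r2^{-k}$ thus creates a barrier of order $rM^2\,2^k$. For $M=k$ this is of order $n^2/\varepsilon$.

### 4.3 Lower Bound and Optimality Analysis

**Theorem 1 (Worst-case trade-off).** *There is an absolute constant $c>0$ for which the following hold.*

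*(i) Upper bound. On every standard instance and for every $\varepsilon>0$, the parameter $\theta^\circ_\beta$ with $\beta=n\log2/\varepsilon$ has gap at most $\varepsilon$ and relaxation time at most $\exp(34n^2/\varepsilon)$.*

*(ii) Lower bound. For all sufficiently large $n$ and all $2^{-cn}\le\varepsilon\le cn$, some instance $\mathcal I(k,k,r)$ with at most $n$ nodes has*
$$\tau^\star(\varepsilon)\ge\exp(cn^2/\varepsilon).$$

*(iii) Bounded degree. For every $k\ge1$, the instance $\mathcal I(k,1,1)$ has $4k+10$ nodes and degree at most 11, and*
$$\tau^\star(\delta2^{-k})\ge(1/\delta)^{2^k/64}\qquad\text{for all }0<\delta\le c.$$

The proof, in Appendix A, has three steps. We first show that a small gap determines the moments of the joints, even though they do not appear in $F$. We then derive the relations among the strengths, and finally bound the flow across a flip of the hub.

The theorem has two consequences for algorithms.

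**Corollary 1.** *(i) Update rules. On the instance of Theorem 1(ii), run CDM under any non-anticipating rule whose parameter converges almost surely to a limit with gap at most $\varepsilon$. Then the long-run number of hub flips per unit time is almost surely at most $\exp(-cn^2/\varepsilon)$. The empirical rates over any interval without a hub flip lose $\Omega(n)$ in gain.*

*(ii) The gap bound of [1]. For large $n$ and $1\le\beta\le2^{cn}$, some standard instance with at most $n$ nodes, $U''_{ij}=-2$ and $C''_i\ge2$ has $\operatorname{gap}(\theta^\circ_\beta)\ge cn/(49\beta)$.*

Thus strong concavity does not improve the order of the bound in (2).

## 5 Increasing Utilities: The Exact Exponent

We now fix an instance and let $\varepsilon\to0$. In this section, implied constants may depend on the instance. We identify a configuration with its set of active nodes.

### 5.1 Block Cutwidth and Strict Consensus

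The *blocks* of a graph are its maximal 2-connected subgraphs and its bridges. Let $\operatorname{sp}(S)$ be the number of blocks that have nodes both inside and outside $S$.

**Definition 1.** The *block cutwidth* $\kappa(G)$ is the minimum, over orderings of the nodes, of the largest value of $\operatorname{sp}$ on a prefix of the ordering.

For a tree this is the usual cutwidth. It is 1 for every 2-connected graph and 0 for a single node.

Keep only the nodes with $0<\lambda_i^\star<1$ and the edges between them with $\lambda^\star_i=\lambda^\star_j$. We call the resulting components *clusters*. Let $\kappa^\star$ be the largest block cutwidth of a cluster, or 0 if there are no clusters.

**Definition 2.** The optimum is a *strict consensus at level* $\rho\in(0,1)$ if every coordinate of $\lambda^\star$ equals $\rho$ and

$$\Psi(S):=\sum_{i\in S}C_i'(\rho)-\sum_{(i,j)\in E:\ i,j\in S}U_{ij}'(\rho)>0\qquad\text{for all }\emptyset\ne S\ne V.$$

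Optimality of such a $\lambda^\star$ already implies $\Psi(V)=0$ and $\Psi\ge0$, so strictness only excludes ties. Every connected graph carries an example. Take a common increasing utility $U$ and $C_i(x)=\deg(i)U'(\rho)x^2/(4\rho)$. Then $\Psi(S)$ is $U'(\rho)/2$ times the number of edges leaving $S$.

### 5.2 Trade-off Analysis

**Theorem 2 (Increasing utilities).** *Fix an instance in which every $U_{ij}$ is increasing.*

*(i) Achievability. We have $\tau^\star(\varepsilon)=O(\varepsilon^{-\kappa^\star})$.*

*(ii) Exact exponent. If the optimum is a strict consensus, then $\tau^\star(\varepsilon)=\Theta(\varepsilon^{-\kappa(G)})$.*

*(iii) Entropy regularization. Suppose in addition that $\rho\ne1/2$ and that all $U''_{ij}(\rho)$ and $C_i''(\rho)$ are nonzero. Then $\operatorname{gap}(\theta^\circ_\beta)\le\varepsilon$ implies $\tau(\theta^\circ_\beta)\ge\exp(\Omega(\varepsilon^{-1/2}))$.*

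The proof is in Appendix B. Since $\kappa^\star<n$, the exponent $2^{\Omega(n)}$ of Theorem 1(iii) cannot occur with increasing utilities.

The parameter in (i) uses one-sided penalties $\sigma_i(1-\sigma_j)$ along the arcs of a digraph. Strong connectivity ensures that every disagreement is penalized. On a 2-connected graph, the arcs can be chosen so that the nodes switch on one at a time while only one penalty is ever being paid.

## 6 Examples

Two test cases of [1] use $U_{ij}(x)=\log x$ and $C_i(x)=2x^2$. The singularity at zero is harmless, because the proof of Theorem 2 needs bounded derivatives only near $\lambda^\star$.

On the five-node star, $\rho=1/\sqrt5$. A set of $j$ leaves has $\Psi=4\rho j$, and adding the center gives $\Psi=\rho(4-j)$. On the complete graph with four nodes, $\rho=\sqrt{3/8}$, and a set of size $j$ has $\Psi=\frac43\rho\,j(4-j)$. Both optima are therefore strict consensuses, and Theorem 2 gives the following relaxation times at gap $\varepsilon$.

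| Instance | Best parameter | Parameter of [1] |
|---|---|---|
| STAR-C1 | $\Theta(\varepsilon^{-2})$ | $\exp(\Omega(\varepsilon^{-1/2}))$ |
| COMP-C1 | $\Theta(\varepsilon^{-1})$ | $\exp(\Omega(\varepsilon^{-1/2}))$ |

## 7 Conclusion and Discussion

### 7.1 Summary

Over standard instances, and in the range of Theorem 1(ii), no choice of parameter improves the worst-case trade-off of [1] beyond a constant factor in the exponent. On the consensus instances of Theorem 2(iii), the slowdown is due to the regularizer, and the best replacement has an exponent determined by the blocks of the network.

### 7.2 Limitation and Future Work

Our lower bounds concern fixed or convergent parameters. They do not cover mechanisms with extra memory, or parameters that keep oscillating. The bound $\exp(\Omega(n^2/\varepsilon))$ uses a hub of high degree, and we do not know whether it holds with bounded degree. The constants in Theorem 2 may grow quickly with $n$, and its parameter is built from $\lambda^\star$ rather than learned locally. The exact exponent for optima with several clusters remains open.

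## Appendix A: Proof of Theorem 1

### A.1 Preliminary

In this appendix $O(\cdot)$ hides only absolute constants. A *quadratic* is a multilinear polynomial of degree at most two in the spins. The *moments* of a law are the expectations of $x_i$ and $x_ix_j$.

**Lemma A.1.** *There is an absolute constant $0<\eta\le1/6$ with the following property. Let $q$ be a positive law on a cell such that $-\log q$ is a quadratic and all moments of $q$ are within $\eta$ of those of $\pi$. Then, for some real $J$,*
$$-\log q=JQ+O(1)\quad\text{pointwise.}$$
*Moreover, each pair of terminals takes each of its four values with probability at least $1/8$.*

*Proof.* We first show that every quadratic vanishing on $Z$ is a multiple of $Q$. Replace $x_d$ by $-x_d$. When $x_a=-1$, the cell is then tight exactly if one or two of the other five spins are negative. Since $Z=-Z$, the odd and even parts of the quadratic vanish on $Z$ separately.

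The odd part is a linear form. Comparing the patterns with negative sets $\{i\}$ and $\{i,j\}$ shows that each of the five spins has coefficient zero. Hence so does $x_a$.

The even part is determined by its restriction to $x_a=-1$. Write this restriction as $f_0+\sum f_it_i+\sum f_{ij}t_it_j$, where $t_i$ indicates a negative spin. Vanishing on sets of size one and two forces $f_i=-f_0$ and $f_{ij}=f_0$. The solution space therefore has dimension at most one, and it contains $Q$.

Next we bound $\psi=-\log q\ge0$ on $Z$. Since $\mathbb E_\pi Q=0$, we have $q(Z^c)\le\mathbb E_qQ=O(\eta)$. So the moments of $q_Z=q(\cdot\mid Z)$ are within $O(\eta)$ of those of $\pi$.

The linear map taking a signed measure on $Z$ to its mass and moments has a bounded right inverse on its image. Hence some signed measure $\pi'=\pi+O(\eta)$ on $Z$ has the same mass and moments as $q_Z$. For small $\eta$ we have $\pi'\ge\pi/2$ and $q(Z)\ge1/2$. Because $\psi$ is a nonnegative quadratic,

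$$\tfrac12\mathbb E_\pi\psi\le\mathbb E_{\pi'}\psi=\mathbb E_{q_Z}\psi\le\frac{H(q)}{q(Z)}\le2\log64 .$$

Thus $\psi=O(1)$ on $Z$. Restriction to $Z$ is injective on the finite-dimensional space of quadratics modulo $Q$, so $\psi=JQ+O(1)$.

Finally, the terminals are independent and uniform under $\pi$. Each value of a pair of terminals therefore has $q$-probability at least $(1-3\eta)/4\ge1/8$. ∎

### A.2 The Bottleneck at the Hub

**Lemma A.2.** *There is an absolute constant $\delta_0>0$ such that the following holds on $\mathcal I(k,M,r)$. If $0<\delta\le\delta_0$ and $\operatorname{gap}(\theta)\le\delta r2^{-k}$, then*

$$\tfrac14\le p_\theta(\sigma_h=1)\le\tfrac34,\qquad \Phi(\{\sigma_h=1\})\le\delta^{\,rM^22^k/32}.$$

*Proof.* Write $p=p_\theta$ and $T=\log(1/\delta)$. Call a unit *good* if its loss $g(s(\theta))$ is at most $2\delta2^{-k}$. The losses are nonnegative and sum to the gap, so the number $r'$ of good units is at least $r/2$. Steps 1 and 2 concern one good unit.

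***Step 1: Every cell has nearly the moments of $\pi$.*** Let $\Delta_i$ and $\Delta_{ij}$ be the differences between the moments of $p$ and of $\mu^\star$. By (5), they are $O(\sqrt\delta\,2^{-k/2})$ on nodes and edges. The unit has $O(k)$ edges, so

$$\sum_{\text{edges}}|\Delta_{ij}|=O(\sqrt\delta).$$

It remains to treat the joints. By (5), $\sum_Ww_W\mathbb E_pQ_W\le2\delta$. Let $A$ be a seed with the smallest value of $\mathbb E_pQ$, and consider the sequence $A,D_1,\dots,D_k,L_1,\dots,L_M$. The seed weights sum to one and all other weights exceed one. Hence $\mathbb E_pQ_W$ sums to at most $2\delta$ along the sequence.

For a cell $W=(a,b,d)$, expand $\mathbb E_pQ_W=\mathbb E_pQ_W-\mathbb E_\pi Q$ in the differences $\Delta_{ij}$. The coefficient of $\Delta_{ab}$ is $1/2$, and no coefficient is larger in absolute value. Therefore

$$|\Delta_{ab}|\le2\,\mathbb E_pQ_W+\sum_{\text{other pairs in }W}|\Delta_{ij}| .$$

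For $W=A$, the other pairs are all edges. For each later cell, they are all edges except the pair $\{a,b\}$ of the preceding cell. Every joint is the pair $\{a,b\}$ of some cell in the sequence. Iterating the inequality bounds its difference by $4\delta+\sum_{\text{edges}}|\Delta_{ij}|=O(\sqrt\delta)$.

So in every cell of the unit, including the remaining seeds, all moments are within $O(\sqrt\delta)$ of those of $\pi$.

***Step 2: The strengths are amplified.*** Summing out the other units changes only the field at $h$. The marginal of $p$ on our unit is thus an Ising law on that unit.

Link each joint to the cells that contain it. This gives a tree, in which the cells and joints containing any given node form a subtree. For a joint $e=\{i,j\}$ and a cell $W\supset e$, let $B(e,W)$ be the set of nodes outside $e$ that lie in cells on $W$'s side of $e$. For fixed $e$, these sets partition the nodes outside $e$, and no edge connects two of them.

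Collect the Gibbs factors that involve $B(e,W)$ and sum over its spins. The result is a positive function of $(x_i,x_j)$, so its negative logarithm is a quadratic. Let $m(e,W)$ be the coefficient of $x_ix_j$ in that quadratic. Since $e$ is not an edge, the coefficient of $x_ix_j$ in $-\log p(x_i,x_j)$ is

$$m(e)=\sum_{W\supset e}m(e,W).$$

The marginal $p_W$ on a cell is obtained by summing out the sets $B(e,W')$ with $e\subset W$ and $W'\ne W$. Hence $-\log p_W$ is a quadratic, with coefficient $m(e)-m(e,W)$ on each joint $e\subset W$. For small $\delta_0$, Step 1 and Lemma A.1 give

$$-\log p_W=J_WQ_W+O(1).\tag{6}$$

They also give $m(e)=O(1)$, because all four values of a joint have probability at least $1/8$.

Let $\alpha(e,W)$ be the coefficient of $e$ in $Q_W$. Comparing coefficients in (6) yields $m(e)-m(e,W)=J_W\,\alpha(e,W)+O(1)$. Summing over the $n_e$ cells that contain $e$, we obtain

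$$\sum_{W\supset e}J_W\,\alpha(e,W)=(n_e-1)\,m(e)+O(n_e)=O(n_e).$$

By (4), these relations read

$$J_{D_1}=2\sum_{m}J_{A_m}+O(M),\qquad J_{D_{j+1}}=2J_{D_j}+O(1),$$
$$J_{L_1}=J_{D_k}+O(1),\qquad J_{L_{m+1}}=J_{L_m}+O(1).$$

By Step 1, a seed pattern with $Q=1$ has probability at most $\mathbb E_pQ=O(\sqrt\delta)$. So (6) gives $J_{A_m}\ge T/2-O(1)$ for every $m$. It follows that $J_{D_j}\ge2^{j-1}M(T-O(1))$ and $J_{L_m}\ge J_{D_k}-O(M)$. For small $\delta_0$, all the $J_W$ are therefore nonnegative, and

$$J_{L_m}\ge2^{k-2}MT\qquad(1\le m\le M).\tag{7}$$

***Step 3: The hub rarely flips.*** Reveal the hub first. Then reveal the cells of each good unit in the order $L_M,\dots,L_1,D_k,\dots,D_1,A_1,\dots,A_M$. Each cell meets the revealed nodes in $\{h\}$ or in a joint, and this set separates its new nodes from the other revealed nodes. Every value of the separating set has probability at least $1/8$.

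By the chain rule and (6), a pattern $x$ on the union of the good units has probability at most

$$\prod_W8\,p_W(x_W)\le\exp\Big(O(kr')-\sum_WJ_WQ_W(x)\Big).$$

Let $\mathcal B$ be the event that at least $r'M/2$ locking cells of good units are not tight. There are $2^{O(kr')}$ patterns, so (7) gives, for small $\delta_0$,

$$p(\mathcal B)\le\exp\big(O(kr')-r'M^22^kT/8\big)\le\exp\big(-r'M^22^kT/16\big)\le\delta^{\,rM^22^k/32}.$$

Flipping $h$ changes $\ell$ by 4 in every locking cell, whereas the two tight values of $\ell$ differ by 2. No locking cell can be tight both before and after the flip. So of any two configurations that differ only at $h$, at least one lies in $\mathcal B$. These pairs of configurations are disjoint, and hence $\Phi(\{\sigma_h=1\})\le p(\mathcal B)$.

The bound on $p(\sigma_h=1)$ follows from the last statement of Lemma A.1. ∎

### A.3 Proof of Theorem 1

*(i)* Under the uniform law, every flow equals $2^{-n-1}$ and the relaxation time is 1. Let $p_{\max}$ and $p_{\min}$ be the extreme values of $p_\theta$. Then $\operatorname{Var}_{p_\theta}f\le2^np_{\max}\operatorname{Var}_{\rm unif}f$, and every flow under $p_\theta$ is at least $p_{\min}/2$. Hence $\tau(\theta)\le p_{\max}/p_{\min}\le e^{\|\theta\|_1}$.

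On a standard instance, (2) gives $\|\theta^\circ_\beta\|_1\le12\beta|E|$. Thus

$$\tau(\theta^\circ_\beta)\le e^{48\beta n},\tag{8}$$

and the claim follows because $48\log2<34$.

For the other two parts, decrease $\delta_0$ so that $\delta_0^{1/32}\le3/16$. Lemma A.2 and (3) then give

$$\tau^\star(\delta r2^{-k})\ge(1/\delta)^{rM^22^k/64}\qquad(0<\delta\le\delta_0).\tag{9}$$

*(ii)* Let $k$ be the largest integer with $k2^k\le\delta_0n/(28\varepsilon)$. For small $c$ and large $n$, the range of $\varepsilon$ ensures that $1\le k\le n/14$. Put $M=k$ and $r=\lfloor n/(14k)\rfloor\ge n/(28k)$.

The instance has $r(12k+1)+1\le n$ nodes, and $\varepsilon\le\delta_0r2^{-k}$. Maximality of $k$ gives $k2^k\ge\delta_0n/(112\varepsilon)$. Therefore

$$rk^22^k\ge\frac{\delta_0\,n^2}{28\cdot112\,\varepsilon},$$

and (9) with $\delta=\delta_0$ proves the claim.

*(iii)* When $M=r=1$, a terminal lies in at most three cells and is adjacent to at most two other terminals. Its degree is thus at most 11, and private nodes have degree 5. The bound is (9). ∎

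### A.4 Proof of Corollary 1

*(i)* Consider the number of jumps from $\sigma$ to $\sigma'$ by time $t$, minus the integral of its rate. This is a martingale with unit jumps and bounded jump rate, so it is almost surely $o(t)$. The numbers of entries to and exits from a configuration differ by at most one. Hence every limit point of the occupation measure solves the balance equations of the limiting parameter $\theta$, and so equals $p_\theta$.

The long-run rate of hub flips is therefore $2\Phi(\{\sigma_h=1\})$. By Lemma A.2 and the choices in A.3, this is at most $\delta_0^{rk^22^k/64}\le\exp(-cn^2/\varepsilon)$.

Now let $\lambda$ be the empirical rates over an interval without a hub flip, and let $y$ be a private node of a locking cell. Then $\lambda_{hy}=0$ or $\lambda_y-\lambda_{hy}=0$. At $\lambda^\star$, both quantities are positive absolute constants. So each of the $3rk\ge3n/28$ such nodes contributes a positive constant to the total of (5).

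*(ii)* Apply Theorem 1(ii) with $\varepsilon=cn/(49\beta)$. Then $\tau^\star(\varepsilon)\ge e^{49\beta n}$, so (8) forces $\operatorname{gap}(\theta_\beta^\circ)>\varepsilon$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Preliminary

We use two known facts.

- If $st$ is an edge of a 2-connected graph, its nodes can be ordered from $s$ to $t$ so that every other node has both an earlier and a later neighbor [14]. Such an order is called an $st$-numbering.
- For a finite set $\mathcal Z\subset\mathbb R^n$, every point in the relative interior of its convex hull is the mean of a law on $\mathcal Z$ proportional to $e^{\langle\gamma,\sigma\rangle}$, for some $\gamma\in\mathbb R^n$ [17].

**Lemma B.1.** *Every connected graph $G$ has an ordering of its nodes and a strongly connected spanning digraph, with arcs along edges of $G$, such that at most $\kappa(G)$ arcs leave any prefix.*

*Proof.* We use induction on the number of nodes. A single node is trivial. Otherwise, take an ordering that attains $\kappa(G)$, with first node $s$ and last node $t$. Let $P$ be the union of the blocks that contain an edge of a fixed simple $s$–$t$ path.

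Deleting the edges of $P$ leaves one component $G_v$ for each node $v$ of $P$. The blocks of these components are the remaining blocks of $G$. Every nonempty proper prefix splits a block of $P$, so restricting the ordering shows that $\kappa(G_v)\le\kappa(G)-1$.

The graph $P+st$ is 2-connected or a single edge, so it has an $st$-numbering. Direct every edge of $P$ from its later end to its earlier end. Then add forward arcs along one increasing $s$–$t$ path in $P$. Every node reaches $s$, the node $s$ reaches $t$, and $t$ reaches every node. At most one arc leaves any prefix of the numbering.

Add the digraphs given by induction on the $G_v$, and concatenate their orderings in the order of the numbering. The resulting digraph is strongly connected. A prefix meets $P$ in a prefix of the numbering and splits at most one $G_v$. So at most $1+(\kappa(G)-1)$ arcs leave it. ∎

**Lemma B.2.** *Every sequence of single-node changes from $\emptyset$ to $V$ visits a set $S$ with $\operatorname{sp}(S)\ge\kappa(G)$.*

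*Proof.* Suppose not. Then there is a sequence $\emptyset=S_0,\dots,S_N=V$ with $|S_t\setminus S_{t-1}|\le1$ and $\operatorname{sp}(S_t)<\kappa(G)$ throughout. Among such sequences of this length, minimize first $\sum\operatorname{sp}(S_t)$ and then $\sum|S_t|$.

Suppose that $S_{t-1}\not\subseteq S_t$. If $\operatorname{sp}(S_{t-1}\cup S_t)<\operatorname{sp}(S_t)$, replace $S_t$ by the union. Otherwise, submodularity of the hypergraph cut function $\operatorname{sp}$ gives $\operatorname{sp}(S_{t-1}\cap S_t)\le\operatorname{sp}(S_{t-1})$, and we replace $S_{t-1}$ by the intersection. Either replacement preserves the conditions and contradicts minimality.

The sequence is therefore increasing and lists the prefixes of an ordering. This contradicts the definition of $\kappa(G)$. ∎

### B.2 Proof of Theorem 2 (i): Achievability

Every $\lambda\in\Lambda$ satisfies $\lambda_{ij}\le\min(\lambda_i,\lambda_j)$. Equality holds on all edges at once if we set $\sigma_i=\mathbf 1\{\xi<\lambda_i\}$ for a single uniform $\xi\in[0,1]$. Since the utilities are increasing, $\lambda^\star_{ij}=\min(\lambda_i^\star,\lambda_j^\star)$.

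Let $T$ be large. Give each node with $\lambda^\star_i=0$ or $1$ zero couplings and field $-T$ or $T$, respectively. Such a node evolves independently with relaxation time 1, and it causes errors of only $O(e^{-T})$ in the rates. We may therefore omit these nodes.

Apply Lemma B.1 to each cluster, and add an arc $i\to j$ on each edge with $\lambda_i^\star<\lambda_j^\star$. Let

$$\operatorname{out}(\sigma)=\sum_{i\to j}\sigma_i(1-\sigma_j)$$

count the arcs that leave the active set. Concatenate the cluster orderings by decreasing $\lambda^\star$. Arcs between clusters then point backward, so every prefix $P_t$ has $\operatorname{out}(P_t)\le\kappa^\star$.

Let $\mathcal Z=\{\operatorname{out}=0\}$. By thresholding as above, its convex hull consists of the vectors $y\in[0,1]^V$ with $y_i\le y_j$ on every arc. Strong connectivity forces equality inside each cluster, and $(\lambda_i^\star)_i$ satisfies all the other inequalities strictly. This vector thus lies in the relative interior.

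Choose $\gamma$ so that the law proportional to $e^{\langle\gamma,\sigma\rangle}$ on $\mathcal Z$ has node rates $\lambda_i^\star$. On $\mathcal Z$ we have $\sigma_i\le\sigma_j$ for every edge with $\lambda_i^\star\le\lambda_j^\star$, so its edge rates are $\lambda^\star_{ij}$. Now take

$$p(\sigma)\propto\exp\big(\langle\gamma,\sigma\rangle-T\operatorname{out}(\sigma)\big).$$

This law has the form $p_\theta$, and its gap is $O(e^{-T})$.

We bound its relaxation time by canonical paths [18]. Join $\emptyset$ to $S$ through the sets $S_t=S\cap P_t$. An arc that leaves $S_t$ leaves $S$ or $P_t$, so $\operatorname{out}(S_t)\le\operatorname{out}(S)+\kappa^\star$. Every step of this path therefore has flow $\Omega(p(S)e^{-\kappa^\star T})$. By Cauchy–Schwarz,

$$\operatorname{Var}_pf\le\sum_Sp(S)\big(f(S)-f(\emptyset)\big)^2\le n\sum_S\sum_tp(S)\big(f(S_t)-f(S_{t-1})\big)^2=O(e^{\kappa^\star T})\,\mathcal E(f).$$

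Taking $T=\log(1/\varepsilon)+O(1)$ completes the proof. ∎

### B.3 Proof of Theorem 2 (ii): Exact Exponent

The only cluster is $G$, so (i) gives the upper bound. For the lower bound, let $\operatorname{gap}(\theta)\le\varepsilon$ and write $p=p_\theta$. Concavity and $\Psi(V)=0$ give

$$\varepsilon\ge\langle\nabla F(\lambda^\star),\lambda^\star-s(\theta)\rangle=\mathbb E_p\Psi .$$

By strictness, the configurations other than $\emptyset$ and $V$ have total probability $O(\varepsilon)$. Uniqueness of the optimum gives $s(\theta)\to\lambda^\star$ as $\varepsilon\to0$, uniformly over such $\theta$. Hence $p(V)\to\rho$ and $p(\emptyset)\to1-\rho$.

Order the blocks so that each one after the first meets the union of the earlier ones in a single cut node. Both states of that node have probability bounded below. A pattern that splits a block has probability $O(\varepsilon)$. The Markov property and the chain rule now give

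$$p(S)=O\big(\varepsilon^{\operatorname{sp}(S)}\big).$$

Let $\mathcal A$ consist of the sets reachable from $\emptyset$ by single-node changes within $\{\operatorname{sp}<\kappa(G)\}$. By Lemma B.2, $V\notin\mathcal A$. Every step out of $\mathcal A$ ends at a set with $\operatorname{sp}\ge\kappa(G)$, so $\Phi(\mathcal A)=O(\varepsilon^{\kappa(G)})$. The lower bound follows from (3). ∎

### B.4 Proof of Theorem 2 (iii): Entropy Regularization

Let $\lambda^\circ=s(\theta^\circ_\beta)$ and $p=p_{\theta^\circ_\beta}$, with gap at most $\varepsilon\to0$. By (2),

$$p(\{i\})/p(\emptyset)=e^{-\beta C_i'(\lambda^\circ_i)},\qquad\text{where } C_i'(\lambda^\circ_i)\to\Psi(\{i\})>0 .$$

The ratio tends to zero by B.3, so $\beta\to\infty$. Applying (3) with $\mathcal A=\{\emptyset\}$ gives $\tau(\theta^\circ_\beta)\ge e^{\Omega(\beta)}$.

By (2) and $\Psi(V)=0$, we also have

$$\beta\,\big\langle\nabla F(\lambda^\circ)-\nabla F(\lambda^\star),\phi(V)\big\rangle=\log\frac{p(V)}{p(\emptyset)}\longrightarrow\log\frac{\rho}{1-\rho}\ne0 .$$

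Hence $\|\lambda^\circ-\lambda^\star\|=\Omega(1/\beta)$. Since $F$ is strongly concave near $\lambda^\star$, it follows that $\varepsilon=\Omega(\beta^{-2})$. Thus $\beta=\Omega(\varepsilon^{-1/2})$, which proves the claim. ∎

## References

[1] H. Jang, J. Shin, and Y. Yi, "Simulation-based distributed coordination maximization over networks," arXiv:1809.04972, 2018.

[2] L. Jiang and J. Walrand, "A distributed CSMA algorithm for throughput and utility maximization in wireless networks," *IEEE/ACM Trans. Networking*, vol. 18, 2010.

[3] J. Liu, Y. Yi, A. Proutière, M. Chiang, and H. V. Poor, "Convergence and tradeoff of utility-optimal CSMA," arXiv:0902.1996, 2009.

[4] D. Shah, D. N. C. Tse, and J. N. Tsitsiklis, "Hardness of low delay network scheduling," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[5] M. Singh and N. K. Vishnoi, "Entropy, optimization and counting," in *Proc. STOC*, 2014.

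[6] D. Straszak and N. K. Vishnoi, "Maximum entropy distributions: Bit complexity and stability," in *Proc. COLT*, 2019; arXiv:1711.02036.

[7] C. Franks and P. Reichenbach, "Barriers for recent methods in geodesic optimization," in *Proc. CCC*, 2021.

[8] M. Deza and M. Laurent, *Geometry of Cuts and Metrics*. Springer, 1997.

[9] D. Avis, H. Imai, T. Ito, and Y. Sasaki, "Two-party Bell inequalities derived from combinatorics via triangular elimination," *J. Phys. A*, vol. 38, 2005.

[10] N. Berger, C. Kenyon, E. Mossel, and Y. Peres, "Glauber dynamics on trees and hyperbolic graphs," arXiv:math/0308284, 2003.

[11] A. Montanari and A. Saberi, "Convergence to equilibrium in local interaction games and Ising models," arXiv:0812.0198, 2008.

[12] S. Roch, "Bounding fastest mixing," arXiv:math/0409429, 2004.

[13] T. Hutchcroft, O. Rospuskova, and O. Tamuz, "Local coordination and the geometry of social networks," arXiv:2602.12571, 2026.

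[14] A. Lempel, S. Even, and I. Cederbaum, "An algorithm for planarity testing of graphs," in *Theory of Graphs*. Gordon and Breach, 1967.

[15] F. R. K. Chung, "On the cutwidth and the topological bandwidth of a tree," *SIAM J. Algebraic Discrete Methods*, vol. 6, 1985.

[16] D. Bienstock and P. Seymour, "Monotonicity in graph searching," *J. Algorithms*, vol. 12, 1991.

[17] M. J. Wainwright and M. I. Jordan, "Graphical models, exponential families, and variational inference," *Found. Trends Mach. Learn.*, vol. 1, 2008.

[18] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
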